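# A SHORT PROOF OF THE DUALITY ERROR BOUNDS FOR CONTROL CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howe and Parpas studied singularly perturbed linear-quadratic problems with smooth data, positive definite weights, box constraints on the control, and a stable fast equation which the control enters with a factor $\epsilon$. They proved strong duality and used the optimal control of the reduced problem to enclose the optimal value in an interval of length $O(\epsilon)$. We give a short, self-contained proof of both results. It consists of one integration by parts, one Gronwall estimate for the state error, and the fact that a central difference differentiates a quadratic exactly. It uses no boundary layer expansion, co-state asymptotics or maximum principle. Under the same hypotheses, it shows that the same interval has length $O(\epsilon^2)$, with an explicit constant. This order cannot be improved in general. In particular, the limit by which Howe and Parpas define their first order constant is zero.

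**Key words.** singular perturbation, linear-quadratic control, control constraints, duality gap, error bounds.

## 1. Introduction.

A singularly perturbed optimal control (SPOC) problem is often replaced by the reduced problem obtained by setting the small parameter $\epsilon$ to zero. One then wants to know what has been lost. For a class of control constrained linear-quadratic problems, Howe and Parpas [8] answered this question with a dual problem modelled on [1] and [2]. From the reduced optimal control they built an upper bound $\chi_u(\epsilon)$ and a lower bound $\chi_l(\epsilon)$ on the optimal value, and showed that

$$|\chi_u(\epsilon)-\chi_l(\epsilon)|\le C\epsilon \tag{1}$$

for small $\epsilon$. Their sequel [9] treats unconstrained controls by matched asymptotic expansions.

Most of the work in [8] goes into the asymptotics of the optimality system, which is a nonlinear two-point boundary value problem with a layer at each end. That analysis uses a decoupling transformation, bounds on a fundamental matrix and a Green's function. Bounds on two transition matrices then carry the result over to $\chi_u$ and $\chi_l$.

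In this paper we compare objective functionals instead of optimality systems. The proof has three steps.

1. As functions of the control, the full and reduced objectives differ by $O(\epsilon)$ on bounded sets. This is a statement about a linear initial value problem.
2. Both objectives are quadratic, so their gradients also differ by $O(\epsilon)$. This one-line observation replaces all analysis of the co-state.
3. The gap $\chi_u-\chi_l$ is at most a constant times the square of the difference of the gradients. The identity behind this also gives strong duality.

Several ingredients have precedents. Integrating the dynamics against a multiplier is the basis of duality in convex control [2], [7], [13], and our formula for the gap is a regularised gap function in the sense of Fukushima [6]. The estimate in step 1 is a variant of the composite Lyapunov function technique [11]. Perturbation estimates based on strong convexity are developed in [4]. Second order near-optimality is known for unconstrained SPOC regulators [3] and for regular perturbations with input constraints [12]. Closest to step 3 is [10, Theorem 2.5], on projection-based model reduction, which combines the reduced optimality condition with Young's inequality as we do in Section 4.3. The bounds there are expressed through state and adjoint output errors. Our contribution is to connect these tools by step 2, so that the theorems of [8] follow from a single forward estimate.

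**1.1. Formulation of the primal problem.** Let $I^\epsilon=\operatorname{diag}(I_m,\epsilon I_n)$, and partition vectors and matrices accordingly. For $\epsilon\in(0,\epsilon^*]$, the problem of [8] is

$$(\mathbf P)\qquad\begin{cases}\underset{v\in U}{\text{minimise}} & q(z)+\frac12\|v\|_R^2,\\ \text{subject to} & I^\epsilon\dot z=A(t,\epsilon)z+I^\epsilon b(t,\epsilon)v,\qquad z(0)=z_0,\end{cases}$$

where $z=(z_1,z_2)\in W^{1,2}([0,1];\mathbb R^{m+n})$, $z_0=(z_{1,0},z_{2,0})$, and

$$q(z)=\frac12\int_0^1z^TQ(t,\epsilon)z\,dt+\frac12z(1)^T\pi(\epsilon)z(1),\qquad \|v\|_R^2=\int_0^1v^TR(t,\epsilon)v\,dt. \tag{2}$$

The control set is

$$U=\{v\in L^2([0,1];\mathbb R^k):\alpha_j\le v_j\le\beta_j\text{ a.e.},\ j=1,\dots,k\},$$

with smooth functions $\alpha_j\le\beta_j$. The matrices $Q$ and $\pi=\operatorname{diag}(\pi_{11},\epsilon\pi_{22})$ are symmetric and positive definite for $\epsilon>0$. The matrix $R$ is diagonal and positive definite for $\epsilon\ge0$. On $[0,1]\times[0,\epsilon^*]$ we also assume:

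(a) $A_{22}$ is negative definite, though not necessarily symmetric;

(b) $A$, $b$, $Q$ and $R$ are smooth in $t$;

(c) each matrix $X$ among $A,b,Q,R,\pi_{11},\pi_{22}$ is continuous, and $X=X^0+O(\epsilon)$ uniformly in $t$, where $X^0$ is its value at $\epsilon=0$.

Assumption (c) is all that we need from the power series expansions assumed in [8]. Remark 3 shows that (a) can be weakened to stability of $A_{22}^0$.

We write $|\cdot|$ for the Euclidean and operator norms, and $|\xi|_X^2=\xi^TX\xi$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norms of $L^1$ and $L^\infty$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. By compactness there are constants $M,\kappa,r>0$ such that

$$|A|\le M,\qquad \xi^TA_{22}\xi\le-\kappa|\xi|^2,\qquad \|v\|_R^2\ge r\|v\|^2 \tag{3}$$

for all $t$, $\epsilon$, $\xi$ and $v$.

For any $v\in L^2$, whether or not it lies in $U$, let $z[v]$ be the corresponding state and put

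$$J_\epsilon(v)=q(z[v])+\tfrac12\|v\|_R^2 .$$

The map $v\mapsto z[v]$ is affine and continuous. Hence $J_\epsilon$ is a continuous quadratic functional, with the exact expansion

$$J_\epsilon(v)=J_\epsilon(u)+\langle\nabla J_\epsilon(u),v-u\rangle+q(z[v]-z[u])+\tfrac12\|v-u\|_R^2. \tag{4}$$

The optimal value of $\mathbf P$ is denoted by $V^{\mathbf P}(\epsilon)$.

## 2. Statement of main results.

We first recall the two auxiliary problems of [8] and then state the theorems.

**2.1. Formulation of the dual and reduced problem.** The dual problem is

$$(\mathbf D)\qquad\begin{cases}\underset{\rho,\gamma\in W^{1,2}}{\text{maximise}} & J^{\mathbf D}(\rho,\gamma),\\ \text{subject to} & I^\epsilon\dot\gamma=-A^T\gamma+\rho,\end{cases}$$

where

$$J^{\mathbf D}(\rho,\gamma)=-\int_0^1\Big(\tfrac12|\rho|_{Q^{-1}}^2+\theta(\gamma)\Big)dt-\gamma(0)^TI^\epsilon z_0-\tfrac12|I^\epsilon\gamma(1)|_{\pi^{-1}}^2, \tag{5}$$

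$$\theta(\gamma)=\max_{\alpha(t)\le a\le\beta(t)}\Big(s^Ta-\tfrac12a^TRa\Big),\qquad s=b^TI^\epsilon\gamma. \tag{6}$$

Since $R$ is diagonal, the maximum is attained when each $a_j$ is the point of $[\alpha_j,\beta_j]$ nearest to $s_j/R_{jj}$. Substituting this point gives the three-case definition of $\theta$ in [8, (7)]. The value of $\mathbf D$ is denoted by $V^{\mathbf D}(\epsilon)$.

For the reduced problem, set

$$S=\begin{bmatrix}I_m\\-(A_{22}^0)^{-1}A_{21}^0\end{bmatrix},\qquad \mathcal A=A_{11}^0-A_{12}^0(A_{22}^0)^{-1}A_{21}^0,\qquad \mathcal Q=S^TQ^0S.$$

The reduced problem $\bar{\mathbf P}$ is to minimise over $U$ the quadratic functional

$$\begin{gathered}J_0(v)=\frac12\int_0^1\big(x^T\mathcal Qx+v^TR^0v\big)dt+\frac12x(1)^T\pi_{11}^0x(1),\\ \text{where}\quad\dot x=\mathcal Ax+b_1^0v,\qquad x(0)=z_{1,0}.\end{gathered} \tag{7}$$

Its value is denoted by $\bar V^{\mathbf P}$.

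Remark 1. The functionals $J_\epsilon$ and $J_0$ are continuous and strongly convex, and $U$ is a nonempty closed convex subset of a Hilbert space. They therefore have unique minimisers $u_\epsilon$ and $\bar u$ in $U$ (see [5, Chap. II]). Differentiating along segments in $U$ gives

$$\langle\nabla J_\epsilon(u_\epsilon),v-u_\epsilon\rangle\ge0,\qquad\langle\nabla J_0(\bar u),v-\bar u\rangle\ge0\qquad\text{for all }v\in U. \tag{8}$$

**2.2. Main results.** Each control $u$ determines a feasible pair $(\rho[u],\gamma[u])$ of $\mathbf D$. We set

$$\rho[u]=Qz[u],\qquad I^\epsilon\gamma[u](1)=-\pi\,z[u](1), \tag{9}$$

and solve the dual equation backwards from $t=1$. For $u=\bar u$ this is the pair in [8, (12) and (14)], so the bounds of [8] are

$$\chi_u(\epsilon)=J_\epsilon(\bar u),\qquad\chi_l(\epsilon)=J^{\mathbf D}(\rho[\bar u],\gamma[\bar u]).$$

THEOREM 1. *Under the assumptions of Section 1.1, $V^{\mathbf P}(\epsilon)=V^{\mathbf D}(\epsilon)$ for every $\epsilon\in(0,\epsilon^*]$. The unique solution of $\mathbf D$ is $(\rho[u_\epsilon],\gamma[u_\epsilon])$.*

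THEOREM 2. *Under the same assumptions there is a constant $K$, given explicitly in the Appendix, such that for every $\epsilon\in(0,\epsilon^*]$,*

$$\chi_l(\epsilon)\le V^{\mathbf D}(\epsilon)=V^{\mathbf P}(\epsilon)\le\chi_u(\epsilon)\le\chi_l(\epsilon)+\frac{K^2}{2r}\,\epsilon^2. \tag{10}$$

*In particular:*

*(a) $V^{\mathbf P}(\epsilon)=\chi_u(\epsilon)+O(\epsilon^2)$, with a non-positive error term;*

*(b) $V^{\mathbf D}(\epsilon)=\chi_l(\epsilon)+O(\epsilon^2)$, with a non-negative error term;*

*(c) inequality (1) holds on all of $(0,\epsilon^*]$ with $C=K^2\epsilon^*/(2r)$, and*

$$\lim_{\epsilon\to0}\frac{|\chi_u(\epsilon)-\chi_l(\epsilon)|}{\epsilon}=0. \tag{11}$$

Remark 2. These are Theorems 1 and 2 of [8], with $O(\epsilon)$ improved to $O(\epsilon^2)$. Two details of the wording there cannot be taken literally. First, the signs of the error terms are written as strict, but both terms can vanish (Example 1). Second, [8, (15)] defines $C$ as the limit in (11) divided by $\bar V^{\mathbf P}$. Theorem 2 evaluates this number: it is zero whenever $\bar V^{\mathbf P}\ne0$. It is the first order coefficient of the relative gap, and it is not in general an admissible constant in (1) (Example 2). Part (c) supplies an admissible constant, and by (11) every $C>0$ is admissible for small enough $\epsilon$.

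Section 3 compares $J_\epsilon$ with $J_0$, Section 4 proves the two theorems, and Section 5 contains the examples.

## 3. Convergence of the objective functional for the primal problem.

The following proposition contains all the asymptotic analysis that we need.

PROPOSITION 3. *For every bounded set $B\subset L^2$ there is a constant $K_B$ such that*

$$|J_\epsilon(v)-J_0(v)|\le K_B\,\epsilon\qquad\text{for all }v\in B,\ \epsilon\in(0,\epsilon^*].$$

*Proof.* All $O$-terms below are uniform in $v\in B$ and $\epsilon\in(0,\epsilon^*]$. Let $z=z[v]$, let $x$ be the reduced state in (7), and put $w=Sx$, so that $w_1=x$. The linear equation for $x$ does not involve $\epsilon$, and $S$ is smooth. Hence $\|w\|_\infty$ and $\|\dot w\|_1$ are $O(1)$.

With $I^0=\operatorname{diag}(I_m,0)$, the definitions of $S$ and $\mathcal A$ give $I^0\dot w=A^0w+I^0b^0v$. The error $y=z-w$ therefore satisfies

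$$I^\epsilon\dot y=Ay+f,\qquad f=(A-A^0)w+(I^\epsilon b-I^0b^0)v-(I^\epsilon-I^0)\dot w. \tag{12}$$

Here $\|f\|_1=O(\epsilon)$ by (c), while $y_1(0)=0$ and $y_2(0)=O(1)$. By (3), the absolutely continuous functions $|y_1|$ and $|y_2|$ satisfy, almost everywhere,

$$\frac{d}{dt}|y_1|\le M|y_1|+M|y_2|+|f|,\qquad\epsilon\frac{d}{dt}|y_2|\le M|y_1|-\kappa|y_2|+|f|. \tag{13}$$

This includes the set where $y_i=0$, on which the derivative of $|y_i|$ vanishes almost everywhere.

Put $c=(M+1)/\kappa$ and

$$\Phi(t)=|y_1(t)|+c\,\epsilon|y_2(t)|+\int_0^t|y_2|\,d\tau .$$

When (13) is used to bound $\dot\Phi$, the terms in $|y_2|$ cancel, leaving $\dot\Phi\le(1+c)(M\Phi+|f|)$. Since $\Phi(0)=O(\epsilon)$, Gronwall's inequality gives

$$\|\Phi\|_\infty\le e^{(1+c)M}\big(\Phi(0)+(1+c)\|f\|_1\big)=O(\epsilon). \tag{14}$$

Thus $\|y_1\|_\infty=O(\epsilon)$, $\|y\|_1=O(\epsilon)$ and $\|z\|_\infty=O(1)$. Finally,

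$$\begin{aligned}2\big(J_\epsilon(v)-J_0(v)\big)={}&\int_0^1\Big(y^TQ(z+w)+w^T(Q-Q^0)w+v^T(R-R^0)v\Big)dt\\&+\Big[y_1^T\pi_{11}(z_1+x)+x^T(\pi_{11}-\pi_{11}^0)x+\epsilon z_2^T\pi_{22}z_2\Big]_{t=1},\end{aligned} \tag{15}$$

and each of the six terms is $O(\epsilon)$. ∎

From now on, $K$ denotes the constant $K_B$ for the closed unit ball of $L^2$ centred at $\bar u$.

COROLLARY 4. *For all $\epsilon\in(0,\epsilon^*]$, we have $\|\nabla J_\epsilon(\bar u)-\nabla J_0(\bar u)\|\le K\epsilon$.*

*Proof.* The functional $G=J_\epsilon-J_0$ is a polynomial of degree at most two. So for $\|h\|\le1$,

$$\langle\nabla G(\bar u),h\rangle=\tfrac12\big(G(\bar u+h)-G(\bar u-h)\big)\le K\epsilon.\qquad∎$$

## 4. Proofs of main theorems.

Both theorems follow from one formula, which we derive first.

**4.1. A formula for the dual objective.**

LEMMA 5. *Every feasible pair $(\rho,\gamma)$ of $\mathbf D$ satisfies*

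$$J^{\mathbf D}(\rho,\gamma)=\min_{v\in U}\big\{J_\epsilon(v)-\Delta(v)\big\}, \tag{16}$$

*where*

$$\Delta(v)=\frac12\int_0^1\big|Qz[v]-\rho\big|_{Q^{-1}}^2dt+\frac12\big|\pi\,z[v](1)+I^\epsilon\gamma(1)\big|_{\pi^{-1}}^2\ \ge0.$$

*In particular, for every $u\in U$,*

$$J^{\mathbf D}(\rho[u],\gamma[u])=J_\epsilon(u)+\min_{v\in U}\Big\{\langle\nabla J_\epsilon(u),v-u\rangle+\tfrac12\|v-u\|_R^2\Big\}. \tag{17}$$

*Proof.* Let $z=z[v]$ and $s=b^TI^\epsilon\gamma$. The primal and dual equations give $\frac{d}{dt}(\gamma^TI^\epsilon z)=\rho^Tz+s^Tv$, so

$$\int_0^1\rho^Tz\,dt-\gamma(1)^TI^\epsilon z(1)=-\gamma(0)^TI^\epsilon z_0-\int_0^1s^Tv\,dt.$$

Expand the squares in $J_\epsilon(v)-\Delta(v)$. The terms quadratic in $z$ cancel, and the cross terms form the left side of the last identity. Hence

$$J_\epsilon(v)-\Delta(v)=-\int_0^1\Big(\tfrac12|\rho|_{Q^{-1}}^2+s^Tv-\tfrac12v^TRv\Big)dt-\gamma(0)^TI^\epsilon z_0-\tfrac12|I^\epsilon\gamma(1)|_{\pi^{-1}}^2.$$

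By (5) and (6), this is at least $J^{\mathbf D}(\rho,\gamma)$ for $v\in U$. Equality holds when $v$ is the pointwise maximiser in (6), which is continuous and belongs to $U$. This proves (16).

For the pair (9) we have $\Delta(v)=q(z[v]-z[u])$, so (17) follows from (16) and (4). ∎

**4.2. Proof of Theorem 1.** Taking $v=u_\epsilon$ in (16) shows that every feasible pair satisfies

$$J^{\mathbf D}(\rho,\gamma)\le V^{\mathbf P}(\epsilon)-\Delta(u_\epsilon)\le V^{\mathbf P}(\epsilon).$$

The value $V^{\mathbf P}(\epsilon)$ can be attained only if $\Delta(u_\epsilon)=0$, that is, only by the pair $(\rho[u_\epsilon],\gamma[u_\epsilon])$. This pair does attain it, because by (8) the minimum in (17) is zero when $u=u_\epsilon$. ∎

**4.3. Proof of Theorem 2.** The control $\bar u$ is feasible for $\mathbf P$, and the pair $(\rho[\bar u],\gamma[\bar u])$ is feasible for $\mathbf D$. Together with Theorem 1, this gives all of (10) except the last inequality.

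For $v\in U$, the second inequality in (8), Corollary 4 and (3) give

$$\langle\nabla J_\epsilon(\bar u),v-\bar u\rangle+\tfrac12\|v-\bar u\|_R^2\ \ge\ -K\epsilon\|v-\bar u\|+\frac r2\|v-\bar u\|^2\ \ge\ -\frac{K^2\epsilon^2}{2r}.$$

By (17) with $u=\bar u$, it follows that $\chi_l(\epsilon)\ge\chi_u(\epsilon)-K^2\epsilon^2/(2r)$. This completes (10), and parts (a)–(c) follow at once. ∎

Remark 3. Both theorems remain true, with a different $K$, if (a) is replaced by the condition that all eigenvalues of $A_{22}^0(t)$ have negative real part for every $t$. This is the condition met by the aircraft model in [8, Section 6.1].

Only Proposition 3 uses (a). Let $P(t)$ be the unique solution of the Lyapunov equation $(A_{22}^0)^TP+PA_{22}^0=-I_n$. It is smooth and positive definite, and there is an $\epsilon_0>0$ such that

$$\epsilon\dot P+A_{22}^TP+PA_{22}\le-\tfrac12I_n\qquad\text{for }\epsilon\le\epsilon_0 .$$

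With $p=\|P\|_\infty^{1/2}$, the second inequality in (13) becomes

$$\epsilon\frac{d}{dt}|y_2|_P\le p\big(M|y_1|+|f|\big)-\frac{1}{4p}|y_2|.$$

Replace the middle term of $\Phi$ by $4p(M+1)\epsilon|y_2|_P$. The same cancellation gives $\|\Phi\|_\infty=O(\epsilon)$, and the proof ends as before. For $\epsilon\in[\epsilon_0,\epsilon^*]$ the state equation has uniformly bounded coefficients, so $J_\epsilon-J_0$ is uniformly bounded on $B$ and it suffices to enlarge $K_B$.

## 5. Examples.

The two examples below justify Remark 2. In both we take $m=n=k=1$, $\epsilon^*=1/2$, $R=1$, $Q=I_2$, $\pi_{11}=\pi_{22}=1$ and

$$A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad b=\begin{bmatrix}\epsilon\\0\end{bmatrix},\qquad z_0=\begin{bmatrix}1\\0\end{bmatrix}.$$

These data satisfy the hypotheses of [8].

**5.1. Example 1.** Let $\alpha=\beta=0$. Then $U$ is a single point, and (17) gives $\chi_l=\chi_u$. The error terms in Theorem 2(a) and (b) vanish for every $\epsilon$.

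**5.2. Example 2.** Let $\alpha=-1$ and $\beta=1$. Then $J_0(v)=1+\frac12\|v\|^2$, so $\bar u=0$ and $\bar V^{\mathbf P}=1$. We find

$$z[\bar u]=\rho[\bar u]=(1,0),\qquad\gamma[\bar u]=(t-2,0).$$

Since $s=\epsilon(t-2)$ lies in $[-1,1]$, we have $\theta=s^2/2$. Therefore

$$\chi_u(\epsilon)=1,\qquad\chi_l(\epsilon)=-\frac12-\frac{\epsilon^2}{2}\int_0^1(t-2)^2dt+2-\frac12=1-\frac76\epsilon^2.$$

The exponent in (10) thus cannot be raised, and (1) fails with $C=0$.

## 6. Conclusion.

For the class of problems in [8], strong duality and the error bounds follow from the identity (16) and the comparison of objectives in Proposition 3. The boundary layer never has to be computed, because the objective requires only that the error in the fast state be bounded, and small in $L^1$. The argument does not recover the pointwise layer expansions that serve as an intermediate step in [8]. It does give the sharp order $\epsilon^2$ for the gap between the two bounds.

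## Appendix.

We record a value of $K$ under assumptions (a)–(c). Choose $M\ge1$ to bound $|X|$ and $|X-X^0|/\epsilon$ for each matrix $X$ in (c). Then $c=(M+1)/\kappa\ge1$. Put $\sigma=\|S\|_\infty+\|\dot S\|_\infty$ and

$$W=\sigma e^{M\sigma}\Big(|z_0|+M\big(1+\|\alpha\|+\|\beta\|\big)\Big),\qquad Y=6(1+c)MWe^{(1+c)M},\qquad Z=2W+(1+\epsilon^*)Y.$$

Let $\|v-\bar u\|\le1$, so that $\|v\|\le1+\|\alpha\|+\|\beta\|$. Since $|\mathcal A|\le M\sigma$, Gronwall's inequality bounds $|z_{1,0}|+\int_0^t|\dot x|\,d\tau$ by $W/\sigma$. Hence $W$ bounds $|z_0|$, $\|v\|$, $\|w\|_\infty$ and $\|\dot w\|_1$.

It follows that $\|f\|_1\le4MW\epsilon$ and $\Phi(0)\le2cW\epsilon$, and (14) gives $\|\Phi\|_\infty\le Y\epsilon$. Thus $\|y_1\|_\infty\le Y\epsilon$, $\|y\|_1\le2Y\epsilon$, and both $|z|$ and $|z+w|$ are at most $Z$.

In absolute value, the first term of (15) is then at most $2MZ^2\epsilon$, and each of the other five is at most $MZ^2\epsilon$. We may therefore take

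$$K=\tfrac72MZ^2 .$$
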